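# Geometrizing Nonlinear Rates of Convergence for Bounded Densities, to Within a Factor Two in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Liu showed that the Hellinger modulus of continuity gives the minimax rate for estimating a linear functional over a convex class of distributions. For a nonlinear functional, the modulus can suggest a root-$n$ rate when no uniformly consistent estimator exists.

We extend the modulus from pairs of distributions to random pairs, which are compared through the Hellinger distances between their mixtures. This gives a lower bound on the error at sample size $n$, valid for every bounded functional and every dominated class. If the densities are uniformly bounded with respect to a probability measure, the bound is attained, to within a factor 4, from $O(n^2)$ observations. No convexity, smoothness or compactness of the class is needed. For such classes, geometry therefore decides whether a polynomial rate exists, gives its exponent to within a factor two, and gives logarithmic rates to within constants. For smaller classes, the loss in sample size is the square root of an entropy. Examples show that this loss cannot be removed using the extended modulus alone.

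We also prove that, over convex classes, the hardest test of a simple hypothesis determines the estimation rate with the same loss. As a consequence, the lower bounds of Ingster and of Bickel and Ritov hold for every convex class of densities, bounded above and below, whose metric entropy has the corresponding order.

**Key words and phrases:** Modulus of continuity, Hellinger distance, nonlinear functionals, rates of convergence, minimax tests, metric entropy.

**AMS subject classification:** Primary 62G20; secondary 62G05, 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. from an unknown $F\in\mathbf F$, and suppose we wish to estimate $T(F)$. Throughout, the sample space is standard Borel, $\mathbf F$ is dominated, and $T$ takes values in a compact metric space with metric $d$. Bounded real functionals are the main example. Estimators may be randomized. We measure the difficulty of the problem by

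$$R(n)=\inf\Big\{\delta>0:\ \text{some } T_n \text{ has } \sup_{F\in\mathbf F}P_F\{d(T_n,T(F))>\delta\}\le \tfrac1{10}\Big\}.$$

Write $H^2(F,G)=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance and $K(F,G)$ for the Kullback–Leibler divergence. Donoho and Liu (1991), cited below as [DL], proposed to read the rate of convergence from the modulus

$$b(\epsilon)=\sup\{d(T(F_0),T(F_1)):\ H(F_0,F_1)\le\epsilon,\ F_i\in\mathbf F\}.$$

They proved that $b(n^{-1/2})$ is the optimal rate when $T$ is real and linear, $\mathbf F$ is convex, and $b$ is Hölderian. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) later gave versions without the Hölder condition.

Much less is known for general $T$. Put

$$D_n=1+\inf\{\log N+nr^2\},\tag{1.1}$$

where the infimum is over $N$ and $r$ for which there are distributions $G_1,\dots,G_N$ with $\min_iK(F,G_i)\le r^2$ for all $F\in\mathbf F$. Plugging in a density estimate (Birgé, 1983; Yang and Barron, 1999) gives

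$$R(n)\le b\big(C\sqrt{D_n/n}\big).\tag{1.2}$$

If the densities are bounded by $M$ with respect to a probability measure, then $D_n\le 1+n\log M$. Without smoothness $D_n$ is really of order $n$, and (1.2) gives no rate. Nor need there be one. For $T=\int f^2$ on the bounded densities, $b(\epsilon)=O(\epsilon)$, yet $R(n)$ does not tend to zero (Ritov and Bickel, 1990). This is the closing example of [DL]. Their composite testing bound detects the failure, but it is defined through mixtures of $n$-fold products and is not a geometric quantity of the class.

In section 2 we define a quantity $\Delta_G(n)$ from distances between distributions of a *single* observation. Theorems 2.3 and 3.1 together give the following.

**Corollary.** *Under the standing assumptions, suppose $D_n=O(n^\gamma)$ with $0\le\gamma\le1$. Then, for some $c>0$ and all $n\ge2$,*

$$\tfrac14\,\Delta_G(n)\ \le\ R(n)\ \le\ \Delta_G\big(c\,n^{1-\gamma/2}\big).$$

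*The hypothesis holds with $\gamma=1$ whenever the densities are uniformly bounded with respect to a probability measure.*

So if $\Delta_G(n)\asymp n^{-g}$, the exponent of the minimax rate lies between $(1-\gamma/2)g$ and $g$. The corresponding factor for $b$ is $1-\gamma$, which vanishes for the large classes where the Ritov–Bickel phenomenon is most severe. Under the hypothesis of the Corollary, $R$ tends to zero, decays polynomially, or has order $(\log n)^{-g}$ exactly when $\Delta_G$ does the same.

This falls short of a formula for the exact exponent. We show that the extended modulus cannot supply one: both ends of the range occur for problems whose moduli agree to within constants.

Section 2 proves the lower bound, and section 3 proves attainability. Section 4 takes up the question in [DL] of how far a composite testing problem can be simplified. Over a convex class, one of the two hypotheses can be taken simple, at the same cost as in the Corollary. That section also characterizes polynomial rates by Hölder continuity in a weak metric. Section 5 treats nonlinear examples. Section 6 shows that Hellinger distances between the members of $\mathbf F$ do not even determine whether $R(n)\to0$, so that some further structure, such as mixtures, has to enter.

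Exact nonlinear rates have been found for particular structures, for example by Bickel and Ritov (1988), Donoho and Nussbaum (1990), Birgé and Massart (1995), and Robins et al. (2009). Their lower bounds use product priors, whereas Lemma 2.2 needs no product structure. Quadratic relations between sample sizes are known in two special settings. Chakraborty et al. (2022) compare tolerant and ordinary tests of label-invariant properties. Jia and Polyanskiy (2025) compare estimation and testing, up to logarithms, for orthosymmetric convex sets in Gaussian noise.

Several ideas below are borrowed. Condition (2.1) is a Hellinger relative of the statistical dimension of Feldman (2017). Lemma 3.2 combines the exponential tests of Le Cam and Birgé with posterior resampling, a device used, for example, by Mossel et al. (2022). Lemma 4.2 is the pinning argument of Montanari (2008), in the form used for finite de Finetti theorems by Berta et al. (2024). Theorem 4.3 is a quantitative counterpart of Le Cam and Schwartz (1960), and is related to the simulation of samples by statistical queries (Steinhardt et al., 2016).

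## 2. A Geometric Bound

We write $Fg=\int g\,dF$, and $F^{(n)}$ for the $n$-fold product. We use freely that $H^2\le K$, that $H^2$ and $K$ are jointly convex, and that

$$\int u\,d\nu\le K(\nu,\mu)+\log\int e^u\,d\mu .\tag{V}$$

If a prior $\lambda$ has barycenter $\bar F=\int F\,d\lambda$, put $\iota(\lambda)=\int K(F,\bar F)\,d\lambda$. This is the mutual information between $F$ and one observation. For every $G$,

$$\int K(F,G)\,d\lambda=\iota(\lambda)+K(\bar F,G).\tag{B}$$

### 2.1. Random Pairs

A *random pair* is a finitely supported probability $\mu$ on pairs $(F_0,F_1)\in\mathbf F\times\mathbf F$. For a probability $\nu$ on its support, put $F_i^\nu=\int F_i\,d\nu$. The pair has *width* at most $\epsilon$ if

$$H^2(F_0^\nu,F_1^\nu)\le\epsilon^2\,\big(1+K(\nu,\mu)\big)\qquad\text{for all }\nu.\tag{2.1}$$

It has *radius* at most $\rho$ if

$$\int K(F_i,F_i^\mu)\,d\mu\le\rho^2,\qquad i=0,1.$$

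Its *gap* is the minimum of $d(T(F_0),T(F_1))$ over the support of $\mu$.

Condition (2.1) allows $F_0$ and $F_1$ to be far apart. It requires their averages to be close, and to remain close unless $\mu$ is heavily reweighted. Define

$$B(\epsilon,\rho)=\sup\{\text{gap of }\mu:\ \mu\text{ has width}\le\epsilon\text{ and radius}\le\rho\},$$

and, for real $n>0$,

$$\Delta_G(n)=\sup\Big\{B(\epsilon,\rho):\ n\epsilon^2(1+3n\rho^2)\le\tfrac1{50}\Big\}.\tag{2.2}$$

**Lemma 2.1.** *We have $b(\epsilon)=B(\epsilon,0)\le B(\epsilon,\rho)\le b(\epsilon+2\rho)$. If $T$ is real and linear and $\mathbf F$ is convex, then $B(\epsilon,\infty)\le b(\sqrt2\,\epsilon)$.*

**Proof.** A pair of radius zero is nonrandom, which gives the equality. The triangle inequality through $F_0^\mu$ and $F_1^\mu$ gives $\int H(F_0,F_1)\,d\mu\le\epsilon+2\rho$. Some pair in the support is therefore this close.

In the linear case, condition $\mu$ on the more probable sign of $T(F_1)-T(F_0)$. The resulting $\nu$ has $K(\nu,\mu)\le\log2$. So $F_0^\nu$ and $F_1^\nu$ are members of $\mathbf F$ at distance at most $\sqrt2\,\epsilon$, and their values of $T$ differ by at least the gap. $\square$

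### 2.2. The Lower Bound

Le Cam's lemma (Lemma 3.4 of [DL]) says that separation of mixtures for one observation forces separation for $n$ observations. The next result goes in the opposite direction.

**Lemma 2.2.** *Let $\mu$ have width at most $\epsilon$ and radius at most $\rho$. Let $\phi$ be a measurable function of two samples of size $n$, with $0\le\phi\le1$. Then*

$$\Big|\int\big[(F_1^{(n)}-F_0^{(n)})\times F_0^{(n)}\big]\phi\ d\mu\Big|\ \le\ 4\epsilon\sqrt{n(1+3n\rho^2)}.$$

The proof is in section 7. Taking $\phi$ to depend only on the first sample bounds the variation distance between $\int F_0^{(n)}d\mu$ and $\int F_1^{(n)}d\mu$. The second sample lets us handle pairs for which $T(F_0)$ varies.

**Theorem 2.3 (Lower Bound).** *For every $T$ and $\mathbf F$, $R(n)\ge\Delta_G(n)/4$.*

**Proof.** Let $\delta>R(n)$, and let $T_n$ have accuracy $\delta$ with error probability at most $1/10$. Put

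$$\phi(x,y)=P\{d(T_n(x),T_n(y))\le2\delta\},\tag{2.3}$$

with independent randomizations. If $d(T(F_0),T(F_1))>4\delta$, the triangle inequality gives

$$[F_0^{(n)}\times F_0^{(n)}]\phi\ge0.8,\qquad [F_1^{(n)}\times F_0^{(n)}]\phi\le0.2.\tag{2.4}$$

For $(\epsilon,\rho)$ as in (2.2), the bound in Lemma 2.2 is at most $4/\sqrt{50}<0.6$. Hence no random pair with this width and radius has gap greater than $4\delta$. $\square$

### 2.3. Hypercubes

Let $\psi_1,\dots,\psi_k$ be orthonormal functions of mean zero on $[0,1]$. Put $\xi=k^{-1/2}\sum_j\sigma_j\psi_j$, where the $\sigma_j$ are independent random signs. Let $F_0$ be uniform, and let $F_1$ have density $1+a\xi$, assumed nonnegative.

Apply (V) with $u=\langle E_\nu\sigma,\sigma\rangle$ to get $|E_\nu\sigma|^2\le2K(\nu,\mu)$. Both $H^2(F,F_0)$ and $K(F,F_0)$ are at most $\int(f-1)^2$. Thus

$$\text{width}\le a\sqrt{2/k},\qquad\text{radius}\le a.\tag{2.5}$$

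Take Haar functions on $k$ equal cells, put $a=1$, and let $k\to\infty$. This gives $\Delta_G(n)\ge1$ for $\int f^2$ on the densities bounded by 2, at every $n$. The extended modulus thus detects the Ritov–Bickel example.

## 3. Attainability

### 3.1. The Main Result

**Theorem 3.1.** *For every $T$ and $\mathbf F$, and every integer $m\ge1$,*

$$R(2m)\le B\Big(\sqrt{6/m},\ \sqrt{20D_m/m}\Big),\tag{3.1}$$

*where $D_m=\infty$ is allowed. Consequently,*

$$R(2m)\le\Delta_G(n)\qquad\text{whenever}\qquad m\ge400\,n\sqrt{D_m}.\tag{3.2}$$

The Corollary of section 1 follows from (3.2) and Theorem 2.3, since $R$ and $\Delta_G$ are nonincreasing.

By Lemma 2.1, (3.1) contains both earlier upper bounds. It gives (1.2), up to constants, in general. For real linear $T$ and convex $\mathbf F$ it gives $R(2m)\le b(\sqrt{12/m})$, with no loss of rate.

### 3.2. Establishing the Upper Bound

We use the following form of the minimax theorem (Le Cam, 1986, Chapter 2; Strasser, 1985, section 46). It applies because $\mathbf F$ is dominated, the action space is compact metric, and the loss $1\{d>\delta\}$ is lower semicontinuous.

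**(M)** *If $0<\delta<R(n)$, there is a finitely supported prior under which every estimator based on $n$ observations has $P\{d(T_n,T(F))>\delta\}>1/10$.*

The next lemma turns such a prior into a random pair.

**Lemma 3.2.** *Draw $F_0$ from a finitely supported prior, draw $X_1,\dots,X_m$ from $F_0$, and then draw $F_1$ from the posterior. The law $\mu$ of $(F_0,F_1)$ satisfies*

$$H^2(F_0^\nu,F_1^\nu)\le\frac2m\,K(\nu,\mu)\qquad\text{for all }\nu.$$

**Proof.** The pairs $(F_0,X)$ and $(F_1,X)$ have the same law. So, for bounded $g$, both

$$\exp\Big\{\sum_i g(X_i)-m\log F_0e^{g}\Big\}\quad\text{and}\quad\exp\Big\{-\sum_i g(X_i)-m\log F_1e^{-g}\Big\}$$

have expectation one. By Cauchy–Schwarz, their geometric mean has expectation at most one. The sample cancels in this geometric mean. Since $-\log x\ge1-x$,

$$\int\exp\Big\{\frac m2\big(2-F_0e^g-F_1e^{-g}\big)\Big\}\,d\mu\le1 .$$

Now (V) gives $\frac m2(2-F_0^\nu e^g-F_1^\nu e^{-g})\le K(\nu,\mu)$. Let $g$ run through truncations of $\frac12\log(f_1^\nu/f_0^\nu)$. The expression in parentheses then tends to $H^2(F_0^\nu,F_1^\nu)$. $\square$

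This controls the width. A pilot sample will control the radius.

**Lemma 3.3.** *Let $\lambda_j$ be the posterior after $j$ observations from a finitely supported prior, and put $a_j=E\,\iota(\lambda_j)$. Then $a_j$ is nonincreasing, and $a_m\le D_m/m$.*

This is standard (compare Yang and Barron, 1999). A proof is included in section 7.

**Proof of Theorem 3.1.** Let $0<\delta<R(2m)$, and take the prior given by (M). Write $w$ for the first $m$ observations and $\lambda_w$ for the resulting posterior. Apply Lemma 3.2 to $\lambda_w$ and the remaining $m$ observations. This gives a random pair $\mu_w$, both of whose marginals are $\lambda_w$.

Let $A=\{d(T(F_0),T(F_1))>\delta\}$ and $p(w)=\mu_w(A)$. Since $T(F_1)$ is a randomized estimator based on $2m$ observations, $Ep>1/10$. Hence

$$E\big[p\,1\{p\ge1/20\}\big]>1/20 .$$

By Lemma 3.3, $E\,\iota(\lambda_w)\le D_m/m$. So there is a $w$ with

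$$p(w)\ge1/20,\qquad \iota(\lambda_w)\le20\,p(w)\,D_m/m .$$

Let $\mu$ be $\mu_w$ conditioned on $A$. Its gap exceeds $\delta$. For $\nu$ supported on $A$,

$$H^2(F_0^\nu,F_1^\nu)\le\frac2m\big(K(\nu,\mu)+\log20\big)\le\frac6m\big(1+K(\nu,\mu)\big).$$

Let $\bar F$ be the barycenter of $\lambda_w$. By (B),

$$\int K(F_i,F_i^\mu)\,d\mu\le\int K(F_i,\bar F)\,d\mu\le\frac{\iota(\lambda_w)}{p(w)}\le\frac{20D_m}{m}.$$

This proves (3.1).

For (3.2), put $x=n/m$ and take $(\epsilon,\rho)$ as in (3.1). Since $D_m\ge1$,

$$n\epsilon^2(1+3n\rho^2)=6x+360x^2D_m\le\frac{6}{400}+\frac{360}{400^2}<\frac1{50}.\qquad\square$$

The estimator comes from (M), so this proof gives no algorithm for computing it.

## 4. Attainability and Simple Hypotheses

### 4.1. A One-Sided Minimax Identity

In [DL], attainability of $b$ is traced to an approximate minimax identity: both composite hypotheses can be replaced by simple ones without making the problem much easier. The Ritov–Bickel example shows that this can fail completely. Replacing just one of the hypotheses has a bounded cost.

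Say that $G\in\mathbf F$ is *$\delta$-testable* at sample size $n$ if some test of $G$ against

$$\{F\in\mathbf F:\ d(T(F),T(G))>\delta\}$$

has worst-case sum of errors less than $1/2$. Let $\Delta_1(n)$ be the supremum of the $\delta>0$ for which some $G\in\mathbf F$ is not $\delta$-testable, with $\sup\emptyset=0$.

**Theorem 4.1.** *If $\mathbf F$ is convex, then for every $T$ we have $R(n)\ge\Delta_1(n)/2$, and*

$$R(2m)\le\Delta_1(n)\qquad\text{whenever}\qquad m\ge400\,n\sqrt{D_m}.$$

The reason is that a posterior is hard to distinguish from its own barycenter.

**Lemma 4.2.** *In the setting of Lemma 3.3, let $G_j$ be the barycenter of $\lambda_j$, and put $P_j=\int F^{(N)}d\lambda_j$. For some $j$ with $m\le j<2m$,*

$$E\,K\big(P_j,G_j^{(N)}\big)\le N^2D_m/m^2 .$$

This is proved in section 7.

**Proof of Theorem 4.1.** If $\delta>R(n)$, reject $G$ when $d(T_n,T(G))>\delta$. This shows that every $G$ is $2\delta$-testable, and gives the first claim.

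Now let $0<\delta<R(2m)$. Take the prior from (M), and apply Lemma 4.2 with $N=40n$. By convexity $G_j\in\mathbf F$, so $T(G_j)$ is an estimator. Let

$$p=\lambda_j\{F:\ d(T(F),T(G_j))>\delta\},$$

and let $v$ be the variation distance between $P_j$ and $G_j^{(N)}$. Then $Ep>1/10$, while Pinsker's inequality gives $Ev\le1/(10\sqrt2)$. Fix a sample for which $p-v>1/40$.

Let $Q$ be the mixture of $F^{(N)}$ under $\lambda_j$, conditioned on the event defining $p$. As $pQ\le P_j$,

$$\int\min(dG_j^{(N)},dQ)\ge\int\min(dG_j^{(N)},p\,dQ)\ge p-v>\tfrac1{40}.$$

So every test of $G_j$ based on $N$ observations has sum of errors above $1/40$.

Suppose that $G_j$ were $\delta$-testable at sample size $n$. Average the test over 40 blocks, and reject when the average exceeds its null mean by $1/4$. By Hoeffding's inequality, the sum of errors is at most $2e^{-5}<1/40$. This is a contradiction, so $\Delta_1(n)\ge\delta$. $\square$

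### 4.2. A Criterion for Polynomial Rates

The existence of a polynomial rate can also be expressed by an ordinary modulus of continuity, if the Hellinger metric is weakened. Let $P_N$ be the empirical measure, and write $\|P-Q\|_{\mathcal G}=\sup_{g\in\mathcal G}|Pg-Qg|$. Call a countable class $\mathcal G$ of $[0,1]$-valued measurable functions a *root-$n$ class* if

$$\sup_{F\in\mathbf F}E_F\|P_N-F\|_{\mathcal G}=O(N^{-1/2}).$$

**Theorem 4.3.** *Suppose $\sup_{F\in\mathbf F}K(F,G)<\infty$ for some distribution $G$. Then $R(n)=O(n^{-r})$ for some $r>0$ if and only if there are a root-$n$ class $\mathcal G$ and constants $C,q>0$ with*

$$d(T(F_0),T(F_1))\le C\,\|F_0-F_1\|_{\mathcal G}^{\,q}\qquad\text{for all }F_0,F_1\in\mathbf F.$$

*In that case a minimum distance estimator attains the rate $n^{-q/2}$.*

The proof is in section 7. The rate $n^{-q/2}$ need not be the optimal one.

## 5. Two Nonlinear Cases

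### 5.1. Uniformly Convex Functionals

Donoho and Liu suggested that the two-point bound might fail on a large class of problems. The next result identifies such a class by entropy alone.

Say that $\mathbf F$ has *index* $s>0$ if two conditions hold:

- Its densities with respect to some probability measure lie in $[1/M,M]$, for some finite $M$.
- Its $L_2$ covering numbers satisfy $\log N(\delta)\asymp\delta^{-1/s}$ as $\delta\to0$.

**Theorem 5.1.** *Let $\mathbf F$ be convex with index $s$. For some $c>0$ and all large $n$, there is a $G\in\mathbf F$ which cannot be tested against*

$$\{F\in\mathbf F:\ H(F,G)>c\,n^{-2s/(4s+1)}\}$$

*with sum of errors less than $1/2$. If, in addition, $T$ is real and bounded, and for some $\kappa>0$*

$$T(F)+T(G)-2T\big(\tfrac{F+G}2\big)\ge\kappa H^2(F,G)\qquad\text{for all }F,G\in\mathbf F,\tag{5.1}$$

*then $R(n)\ge c'\,n^{-4s/(4s+1)}$ for some $c'>0$ and all large $n$.*

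For smoothness classes, these are the exponents of Ingster (1987), Bickel and Ritov (1988), and Birgé and Massart (1995). Here the class need not contain a hypercube or have any symmetry.

Both $\int f^2$ and $\int f\log f$ satisfy (5.1), and both have $b(\epsilon)=O(\epsilon)$. For them, the two-point bound is unattainable on *every* convex class of index $s<1/4$.

### 5.2. Both Ends of the Range

Let $\mathbf F$ consist of the densities on $[0,1]$ with $1/2\le f\le2$ for which $f-1$ has Hölder norm of order $s$ at most one. This class has index $s$, and the Corollary applies with $\gamma=1/(2s+1)$. Consider

$$T_1(F)=\|f-1\|_2,\qquad T_2(F)=f\ \text{ with }L_2\text{ loss}.$$

**Theorem 5.2.** *For both functionals, uniformly in $0<\epsilon\le1$ and $\rho\ge0$,*

$$B(\epsilon,\rho)\asymp\min\big(\epsilon+\rho,\ \epsilon^{2s/(2s+1)}\big),$$

*and $\Delta_G(n)\asymp n^{-2s/(4s+1)}$. However, $R(n)\asymp n^{-2s/(4s+1)}$ for $T_1$, while $R(n)\asymp n^{-s/(2s+1)}$ for $T_2$.*

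The two minimax rates are classical. Their exponents are exactly $g$ and $(1-\gamma/2)g$, where $g=2s/(4s+1)$. So, for each $\gamma\in(0,1)$, knowing $B$ to within constants does not allow the range in the Corollary to be narrowed. The remark after the proof shows that the factor $\sqrt{D_m}$ in (3.2) is needed for real functionals too.

## 6. An Isometric Example

The modulus $b$ uses only Hellinger distances between members of $\mathbf F$, whereas $B$ also uses mixtures. Some such addition is unavoidable.

**Theorem 6.1.** *There are two classes of densities on $[0,1]$, bounded by 3, each with a $\{0,1\}$-valued functional, and a bijection between them preserving all Hellinger distances and the functional. For the first, $R(n)\ge1/4$ for every $n$. For the second, $R(n)=0$ for all large $n$.*

**Proof.** Let $r_j$, $j\ge2$, be the Rademacher functions. Each class contains the uniform density, at which $T=0$. At all other members $T=1$. These members are given by

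$$\sqrt{f_j}=\tfrac{\sqrt3}2+\tfrac12r_j,\qquad \sqrt{g_j}=\tfrac{\sqrt3}2+\tfrac1{\sqrt2}\,r_j\,1_{[0,1/2]},$$

respectively. The two families of square roots have the same inner products, and hence the same Hellinger distances.

Every $g_j$ gives mass $5/8$ to $[0,1/2]$. Counting the observations in that interval solves the second problem.

In the first problem, $f_j=1+\frac{\sqrt3}2r_j$. Pair the uniform density with one of $k$ of the $f_j$, chosen uniformly at random. The radius is at most one. Applying (V) with $u=(\log k)1_{\{j\}}$ gives $\nu_j\log k\le K(\nu,\mu)+\log2$. Hence

$$H^2(F_0^\nu,F_1^\nu)\le\sum_j\nu_j^2\le\max_j\nu_j\le\frac{1+K(\nu,\mu)}{\log k}.$$

Letting $k\to\infty$ gives $\Delta_G(n)=1$, and Theorem 2.3 applies. $\square$

## 7. Proofs

### Proof of Lemma 2.2

For $0\le t\le1$, put $F_t=(1-t)F_0+tF_1$. Draw the pair from $\mu$. Given the pair, draw $Y\sim F_0^{(n)}$ and, independently, $X_1,X_2,\dots$ i.i.d. from $F_t$. Let

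$$h(t)=E_t\,\phi\big((X_1,\dots,X_n),Y\big).$$

This is a polynomial in $t$, and we must bound $|h(1)-h(0)|$. Fix $t\in(0,1)$.

We first replace $\phi$ by a statistic that depends only weakly on any one observation. For $N\ge n$, let $U_N$ be the average of $\phi(\cdot,Y)$ over all ordered $n$-tuples with distinct indices from $X_1,\dots,X_N$. Then $E_tU_N=h(t)$.

Given the pair and $Y$, the sequence $(U_N)$ is a reverse martingale with values in $[0,1]$. Its increments are orthogonal, so

$$\sum_{N>n}E_t(U_N-U_{N-1})^2\le\tfrac14 .$$

Choose $N$ with $n<N\le2n$ such that

$$E_t(U_N-U_{N-1})^2\le\frac1{4n}.\tag{7.1}$$

Put $W=(X_1,\dots,X_{N-1},Y)$. Let $V_W(x)$ be the value of $U_N-U_{N-1}$ when $X_N=x$, and let $\nu_W$ be the conditional law of the pair given $W$.

Differentiate the identity $h(t)=E_tU_N$ with $N$ held fixed. Since $U_N$ is symmetric, and $F_1-F_0$ annihilates constants,

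$$h'(t)=N\,E_t\big[(F_1-F_0)V_W\big]=N\,E_t\big[(F_1^{\nu_W}-F_0^{\nu_W})V_W\big].$$

For probabilities $P$ and $Q$, factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ gives

$$|(P-Q)V|\le H(P,Q)\,\{2(P+Q)V^2\}^{1/2}.$$

Thus, by Cauchy–Schwarz,

$$|h'(t)|\le N\,\big\{E_tH^2(F_0^{\nu_W},F_1^{\nu_W})\big\}^{1/2}\,\big\{2E_t[(F_0+F_1)V_W^2]\big\}^{1/2}.\tag{7.2}$$

Consider the first expectation. The quantity $E_tK(\nu_W,\mu)$ is the mutual information between the pair and $W$. Apply (B), with a product of copies of $F_t^\mu=(1-t)F_0^\mu+tF_1^\mu$ and of $F_0^\mu$ as reference. By joint convexity of $K$,

$$E_tK(\nu_W,\mu)\le(N-1)\int K(F_t,F_t^\mu)\,d\mu+n\int K(F_0,F_0^\mu)\,d\mu\le3n\rho^2 .$$

By (2.1), the first expectation in (7.2) is at most $\epsilon^2(1+3n\rho^2)$.

For the second, $F_0+F_1\le F_t/\min(t,1-t)$, and $E_t[F_tV_W^2]$ is the left side of (7.1). Substituting, and using $N\le2n$, we obtain

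$$|h'(t)|\le\epsilon\,\Big\{\frac{2n(1+3n\rho^2)}{\min(t,1-t)}\Big\}^{1/2}.$$

Since $\int_0^1\min(t,1-t)^{-1/2}dt=2\sqrt2$, the lemma follows. $\square$

### Proof of Lemma 3.3

In terms of mutual information, $a_j=I(F;X_{j+1}\mid X_1,\dots,X_j)$. Conditional independence and the chain rule give

$$a_j-a_{j+1}=I(X_{j+1};X_{j+2}\mid X_1,\dots,X_j)\ge0 .$$

Hence

$$ma_m\le\sum_{j<m}a_j=I(F;X_1,\dots,X_m).$$

For $G_1,\dots,G_N$ as in (1.1), the mixture $Q=N^{-1}\sum_iG_i^{(m)}$ satisfies $K(F^{(m)},Q)\le\log N+mr^2$ for every $F\in\mathbf F$. By (B),

$$I(F;X_1,\dots,X_m)\le D_m-1.\tag{7.3}$$

This proves the lemma. $\square$

### Proof of Lemma 4.2

Apply (B) to the $N$-fold products under $\lambda_j$, with reference $G_j^{(N)}$. Taking expectations and using the chain rule,

$$Na_j=\sum_{i=0}^{N-1}a_{j+i}+E\,K(P_j,G_j^{(N)}).$$

Therefore $E\,K(P_j,G_j^{(N)})\le N(a_j-a_{j+N})$. These differences are nonnegative and telescope, so

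$$\sum_{j=m}^{2m-1}(a_j-a_{j+N})\le\sum_{j=m}^{m+N-1}a_j\le\frac{ND_m}{m}.$$

One of the $m$ terms on the left is at most $ND_m/m^2$. $\square$

### Proof of Theorem 4.3

By the standing assumptions, $\mathbf F$ has a countable subset $\mathbf F'$ that is dense in variation distance.

Suppose first that the Hölder condition holds. Let $\hat F$ be the first member of $\mathbf F'$ that minimizes $\|P_N-\hat F\|_{\mathcal G}$ to within $N^{-1/2}$. Then

$$\|\hat F-F\|_{\mathcal G}\le2\|P_N-F\|_{\mathcal G}+N^{-1/2}.$$

By Markov's inequality, $T(\hat F)$ has rate $N^{-q/2}$.

Conversely, suppose $R(n)<\delta_n=Cn^{-r}$, and put $K_0=\sup_FK(F,G)$. For $n=1,2,4,\dots$, form $\phi$ as in (2.3) with $\delta=\delta_n$, and symmetrize it in its first sample. Write it as $\phi(x,z)$, where $x$ is one coordinate of the first sample and $z$ collects the other $2n-1$ coordinates.

Let $\mathcal G_n$ be the countable class of functions $x\mapsto\int\phi(x,z)\,dQ(z)$, where $Q$ is a product of members of $\mathbf F'$. If $d(T(F_0),T(F_1))>4\delta_n$, replace $F_0$ by $F_1$ in (2.4), one coordinate at a time. One of the $n$ steps changes the expectation by at least $0.6/n$. By density of $\mathbf F'$,

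$$\|F_0-F_1\|_{\mathcal G_n}\ge0.6/n.\tag{7.4}$$

Next put $Z(z)=(P_N-F)\phi(\cdot,z)$. Every $Q$ above has $K(Q,G^{(2n-1)})\le2nK_0$. So (V) gives, for $\beta>0$,

$$\beta\|P_N-F\|_{\mathcal G_n}\le2nK_0+\log\int e^{\beta|Z(z)|}\,dG^{(2n-1)}(z).$$

By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\log2+\beta^2/(8N)$. Taking $\beta=\sqrt{nN}$ yields

$$E_F\|P_N-F\|_{\mathcal G_n}\le(2K_0+1)\sqrt{n/N}.$$

Summing over powers of two shows that $\mathcal G=\bigcup_n n^{-1}\mathcal G_n$ is a root-$n$ class. By (7.4),

$$\|F_0-F_1\|_{\mathcal G}<0.6\,n^{-2}\quad\text{implies}\quad d(T(F_0),T(F_1))\le4Cn^{-r}.$$

As $d$ is bounded, this is the Hölder condition with $q=r/2$. $\square$

### Proof of Theorem 5.1

On $\mathbf F$, the quantities $K$, $H^2$ and the squared $L_2$ distance are equivalent. Hence $D_m=O(m^{1/(2s+1)})$.

Put $\delta_m=c_1m^{-s/(2s+1)}$. If $c_1$ is small and $m$ is large, $\mathbf F$ contains a finite set $S_m$ whose members are more than $2\delta_m$ apart in Hellinger distance, with $\log|S_m|\ge10D_{2m}$. Give $S_m$ the uniform prior. By Fano's inequality and (7.3), every rule based on $2m$ observations misidentifies $F$ with probability at least $0.9$.

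Thus the identity functional, with values in the compact Hellinger closure of $\mathbf F$, has $R(2m)\ge\delta_m$. Apply Theorem 4.1 to this functional, with

$$m=\big\lceil C\,n^{(4s+2)/(4s+1)}\big\rceil$$

and $C$ large. Then $\Delta_1(n)\ge\delta_m\asymp n^{-2s/(4s+1)}$, which is the first claim.

Let $G$ be as in that claim, and put $\eta=cn^{-2s/(4s+1)}$. Suppose $T_n$ has accuracy $\delta\le\kappa\eta^2/6$, with error probability at most $1/10$. Replace each observation, independently with probability $1/2$, by a draw from $G$. This gives a sample $\tilde X$ from $(F+G)/2$. Reject $G$ if either $T_n(X)$ or $T_n(\tilde X)$ differs from $T(G)$ by more than $\delta$.

This test has level at most $0.2$. If $H(F,G)>\eta$, then (5.1) forces at least one of

$$|T(F)-T(G)|,\qquad\big|T\big(\tfrac{F+G}2\big)-T(G)\big|$$

to exceed $2\delta$. The error of the second kind is then at most $0.1$. This contradicts the choice of $G$, so $R(n)\ge\kappa\eta^2/6$. $\square$

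### Proof of Theorem 5.2

Take a random pair of width at most $\epsilon$ and radius at most $\rho$. Let $\delta$ be the minimum of $H(F_0,F_1)$ on its support. Its gap is $O(\delta)$ for either functional, so we may assume $\delta>0$. As in Lemma 2.1, $\delta\le\epsilon+2\rho$.

Cover $\mathbf F$ by $N$ Hellinger balls of radius $\delta/4$, with $\log N\le C\delta^{-1/s}$. Some product of two balls has $\mu$-probability at least $N^{-2}$. Let $\nu$ be $\mu$ conditioned on that product. Hellinger balls are convex, so $F_0^\nu$ and $F_1^\nu$ lie in the respective balls.

To ensure that these barycenters are separated, apply the same construction with radius $\delta/8$, which only changes $C$. Each barycenter is then within $\delta/4$ of the corresponding member of any pair in the support of $\nu$. Hence $H(F_0^\nu,F_1^\nu)\ge\delta/2$, and

$$\delta^2/4\le\epsilon^2(1+2\log N)\le C'\epsilon^2\delta^{-1/s}.$$

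This proves the upper bound on $B$.

For the lower bound, use (2.5) with $k=\lceil\epsilon^{-2/(2s+1)}\rceil$ smooth bumps with disjoint supports, and with

$$a=c\min\big(\rho,\ \epsilon^{2s/(2s+1)}\big).$$

For small $c$ the densities lie in $\mathbf F$, the width is at most $\epsilon$, and the radius is at most $\rho$. The gap is $a$ for both functionals. Also $B(\epsilon,\rho)\ge b(\epsilon)\ge c\epsilon$. This gives the order of $B$. Maximizing subject to (2.2) gives the order of $\Delta_G$.

The rate for $T_2$ follows from (3.1) and the packing in the preceding proof.

For $T_1$, project $f-1$ on piecewise polynomials of degree $\lceil s\rceil$ with $k$ equal cells. The approximation error is $O(k^{-s})$. Let $Q$ be the squared norm of the projection. Since $f\le2$, the usual unbiased U-statistic $\hat Q$ has variance $O(k/n^2+Q/n)$; see Laurent (1996). Hence $\hat Q_+^{1/2}$ estimates $T_1$ with error

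$$O_P\big(k^{1/4}n^{-1/2}+k^{-s}\big),$$

uniformly over $\mathbf F$. Take $k\asymp n^{2/(4s+1)}$. The matching lower bound is Theorem 2.3. $\square$

**Remark.** Under the uniform prior on $S_m$, a posterior draw based on $2m$ observations differs from the truth with probability at least $0.9$. Color $S_m$ at random with two colors. For some coloring, the draw and the truth have different colors with probability at least $0.45$. The Bayes error for the color is then at least $0.225$.

Let $T$ be the Hellinger distance to one color class. This real functional, which depends on $m$, has $R(2m)\ge\delta_m$. It is 1-Lipschitz, so the proof above gives $\Delta_G(n)\le Cn^{-2s/(4s+1)}$, with $C$ independent of $m$. Thus the exponent $1/2$ of $D_m$ in (3.2) cannot be lowered for real functionals.

## 8. References

Berta, M., Gavalakis, L. and Kontoyiannis, I. (2024). A third information-theoretic approach to finite de Finetti theorems. *IEEE International Symposium on Information Theory*.

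Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* 65, 181–237.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Chakraborty, S., Fischer, E., Ghosh, A., Mishra, G. and Sen, S. (2022). Exploring the gap between tolerant and non-tolerant distribution testing. *APPROX/RANDOM*.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667. Numbering here follows Technical Report 120, Department of Statistics, University of California, Berkeley (1988).

Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* 6, 290–323.

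Feldman, V. (2017). A general characterization of the statistical query complexity. *Conference on Learning Theory*.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31, 333–337.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37, 2278–2300.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24, 659–681.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31, 140–150.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19, 385–403.

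Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. Preprint.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3, 1305–1321.

Steinhardt, J., Valiant, G. and Wager, S. (2016). Memory, communication, and statistical queries. *Conference on Learning Theory*.

Strasser, H. (1985). *Mathematical Theory of Statistics*. de Gruyter.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.
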